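\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}^{\rm d}_T}
\newcommand{\Fit}{\mathrm{Fit}^{\rm d}_T}
\allowdisplaybreaks

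\begin{document}

\title{Bandit Convex Optimization with\\ Time-Varying Constraints: A Single-Slot Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the bandit online saddle-point (BanSaP) method of Chen and Giannakis, which learns from loss values alone and meets time-varying constraints in the long run. With one query per slot, its dynamic regret is $\cO((1+V)T^{3/4})$ and its fit (accumulated constraint violation) is $\cO(T^{3/4})$, where $V$ is the path length of the per-slot minimizers. The hard step is to bound the dual iterates. Existing analyses of this recursion do so by summing a drift over a window of suitably tuned length. We show that one slot suffices, by tracking the distance from the primal-dual pair to a Slater point paired with the zero multiplier. The resulting proof needs one inequality per slot, a split into two cases, and Hoeffding's lemma. It covers any number of queries, with the original algorithm, assumptions, and stepsizes. It also closes a gap in the original argument: the one-point fit bound holds in expectation and with probability $1-e^{-\Omega(T^{1/4})}$, but not on every sample path. Examples show that this qualification, and three corrections to the printed constants, are needed.
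\end{abstract}

\section{Introduction}
A fog node in the Internet-of-Things (IoT) must assign its workload before it knows the demand or the state of the network. It then observes the resulting delay, but not the function that produced it. Since unserved work can wait in a buffer, service has to match demand only over time. Chen and Giannakis \cite{chen2017} modeled such tasks as bandit convex optimization (BCO) with time-varying long-term constraints. Their BanSaP method feeds the gradient estimators of \cite{flaxman2005,agarwal2010} into the primal-dual recursion of Neely and Yu \cite{neely2017}. Their main theorem bounds both its \emph{dynamic regret} and its \emph{fit} when only one loss value is seen per slot.

The \emph{goal} of this paper is a simpler proof of that theorem. The difficulty lies in the multipliers $\bl_t$, which are never projected onto a bounded set. A Slater point $\tx$ gives $\|\bl_t\|^2$ a negative drift, but only up to the change in $\|\hx_t-\tx\|^2$, where $\hx_t$ is the primal iterate. The established remedy is to sum over a window. The window must be long enough for this change to be negligible, and short enough for $\bl_t$ to stay large throughout.

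Among the analyses known to us, the simplest is that of \cite[Theorem 2]{neely2017}. It assumes exact gradients, treats the first window separately, bounds the increments of $\bl_t$, and derives a contradiction on any later window. The proof in \cite{chen2017} follows the same route. When the drift is random, more is required: \cite[Lemmas 5 and 7]{yu2017} develops a multi-slot drift lemma, which \cite{kim2023} extends to varying stepsizes and two-point feedback. In related bandit models, multipliers are bounded through regret on intervals \cite{castiglioni2023}, or again by contradiction \cite{sisalem2026}. Slater's condition can also be avoided by redesigning the algorithm \cite{sinha2024,yu2026}. Those results assume gradient feedback, carry a logarithmic factor in the violation, and do not apply to BanSaP. Table~\ref{tab:comp} lists the closest analyses.

\begin{table}[t]
\centering
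\caption{Arguments used to bound the dual iterates}\label{tab:comp}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Constraints & Feedback & Argument\\ \hline
\cite{neely2017} & Arbitrary & Gradient & Window\\
\cite{yu2017} & I.i.d. & Gradient & Window, drift lemma\\
\cite{kim2023} & I.i.d. & Grad./2 values & Window, drift lemma\\
\cite{chen2017} & Arbitrary & 1 or 2 values & Window\\ \hline
This work & Arbitrary & $M\geq1$ values & Single slot\\ \hline
\end{tabular}
\end{table}

Our observation is that the troublesome term can be kept in the potential. Let
\[
W_t:=\|\hx_t-\tx\|^2+\|\bl_t\|^2 .
\]
If $\bl_{t+1}$ is small, then $W_{t+1}$ is small, because the action set is bounded. If $\bl_{t+1}$ is large, then Slater's condition gives $W_{t+1}\leq W_t$, up to estimation noise. No window is needed, and neither is a bound on the increments of $\bl_t$.

The ingredients have a history. Joint squared distances are the classical Lyapunov functions of saddle-point methods \cite{arrow1958}, and our per-slot inequality is a variant of \cite[Lemma 4]{neely2017}. A two-case induction bounds the multipliers of the static dual subgradient method in \cite{nedic2009}. A single-slot argument on $\|\bl_t\|$ alone appears in \cite{chen2017tsp}, but it requires the Slater margin to exceed the per-slot variation of the constraints. Exponentiating a drift inequality is the technique of Hajek \cite{hajek1982}. What we have not found in earlier work is the use of the two-case argument on $W_t$, which removes the window.

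The contributions are the following.

\textbf{c1)} We give a self-contained proof of the one-point theorem of \cite{chen2017}. The two-point theorem, its extension to more queries, and the corollary for known path length follow by changing parameters (Section~\ref{sec.perform} and the Appendix).

\textbf{c2)} We bound the largest multiplier with an exponential tail. Unlike the analyses in Table~\ref{tab:comp}, ours uses no bound on the constraint values (Lemma~\ref{lem.dual}).

\textbf{c3)} We identify where the printed theorem is false if read literally, and give a counterexample for each correction (Remark~\ref{rem.compare} and Section~\ref{sec.tests}).

\emph{Notation}. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. Vector inequalities and the positive part $[\cdot]^+$ act on each entry. We write $\mathbb{B}$ and $\mathbb{S}$ for the unit ball and sphere of $\mathbb{R}^d$, and $\mathcal{P}_{\cK}$ for the projection onto $\cK$. All comments on \cite{chen2017} refer to its arXiv version of July 2017.

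\section{Bandit Learning with Long-Term Constraints}
Let $\cX\subseteq\mathbb{R}^d$ be a known closed convex set. Losses $f_t:\mathbb{R}^d\to\mathbb{R}$ and constraint functions $\bg_t=[g_t^1,\ldots,g_t^N]^\top$, $t=1,\ldots,T$, form an arbitrary fixed sequence that is hidden from the learner. In slot $t$, the learner plays $M$ actions $\bx_{1,t},\ldots,\bx_{M,t}\in\cX$. It then receives the $M$ numbers $f_t(\bx_{m,t})$ and the function $\bg_t$. For $M=1$, the underlying problem is
\begin{equation}
\min_{\{\bx_{1,t}\in\cX\}}\ \sum_{t=1}^T f_t(\bx_{1,t})\quad\text{s. to}\quad\sum_{t=1}^T\bg_t(\bx_{1,t})\leq\mathbf{0}.
\end{equation}
In the fog application, an action lists the amounts offloaded and processed, $f_t$ is the delay, and $g_t^n$ is the excess of arrivals over service at node $n$.

\section{The Bandit Saddle-Point Method}
This section recalls BanSaP from \cite{chen2017}. Fix stepsizes $\alpha,\mu>0$, a radius $\delta>0$, and a factor $\gamma\in(0,1)$. The method keeps a primal iterate $\hx_t\in\cK:=(1-\gamma)\cX$ and a multiplier $\bl_t\geq\mathbf{0}$. All directions $\bu_t$ and $\bu_{m,t}$ below are independent and uniform on $\mathbb{S}$.

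\subsection{One-point feedback}
The learner plays $\bx_{1,t}=\hx_t+\delta\bu_t$ and forms the estimate
\begin{equation}\label{eq.h1}
\bh_t:=\frac{d}{\delta}f_t(\hx_t+\delta\bu_t)\,\bu_t .
\end{equation}
With $\bA_t\in\mathbb{R}^{N\times d}$ the Jacobian of $\bg_t$ at $\hx_t$, the updates are
\begin{align}
\hx_{t+1}&=\mathcal{P}_{\cK}\big(\hx_t-\alpha(\bh_t+\bA_t^\top\bl_t)\big)\label{eq.primal}\\
\bl_{t+1}&=\big[\bl_t+\mu\big(\bg_t(\hx_t)+\bA_t(\hx_{t+1}-\hx_t)\big)\big]^+ .\label{eq.dual}
\end{align}

\subsection{Multipoint feedback}
Further queries change only the estimate. For $M=2$, the actions are $\hx_t\pm\delta\bu_t$, and
\begin{equation}\label{eq.h2}
\bh_t:=\frac{d}{2\delta}\big(f_t(\hx_t+\delta\bu_t)-f_t(\hx_t-\delta\bu_t)\big)\bu_t .
\end{equation}
For $M>2$, they are $\hx_t$ and $\hx_t+\delta\bu_{m,t}$ for $m<M$, and
\begin{equation}\label{eq.hM}
\bh_t:=\frac{d}{\delta(M\!-\!1)}\sum_{m=1}^{M-1}\!\big(f_t(\hx_t+\delta\bu_{m,t})-f_t(\hx_t)\big)\bu_{m,t}.
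\end{equation}

\begin{algorithm}[t]
\caption{BanSaP \cite{chen2017}}\label{algo}
\begin{algorithmic}[1]
\State Choose any $\hx_1\in\cK$ and set $\bl_1=\mathbf{0}$.
\For{$t=1,\ldots,T$}
\State Play the $M$ actions; observe their losses and $\bg_t$.
\State Form $\bh_t$ from \eqref{eq.h1}, \eqref{eq.h2}, or \eqref{eq.hM}.
\State Apply \eqref{eq.primal} and then \eqref{eq.dual}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec.perform}
We first define the two metrics, and then state the guarantees.

\subsection{Regret and fit metrics}
Let $\bx_t^*$ minimize $f_t$ over $\{\bx\in\cX:\bg_t(\bx)\leq\mathbf{0}\}$. The dynamic regret and the fit are
\begin{align}
\Reg&:=\frac1M\sum_{t=1}^T\sum_{m=1}^M\E[f_t(\bx_{m,t})]-\sum_{t=1}^Tf_t(\bx_t^*)\\
\Fit&:=\bigg\|\bigg[\frac1M\sum_{t=1}^T\sum_{m=1}^M\bg_t(\bx_{m,t})\bigg]^+\bigg\| .
\end{align}
The bounds involve the path length and the largest multiplier,
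\begin{equation}
V:=\sum_{t=2}^T\|\bx_t^*-\bx_{t-1}^*\|,\qquad\Lambda:=\max_{t\leq T+1}\|\bl_t\| .
\end{equation}
Note that $\Fit$ and $\Lambda$ are random, whereas $\Reg$ is not.

\subsection{Main results}
The assumptions are those of \cite{chen2017}.

\noindent\textbf{(as1)} \emph{All $f_t$ and $g_t^n$ are convex.}

\noindent\textbf{(as2)} \emph{On $\cX$, one has $|f_t|\leq F$, and the gradients satisfy $\|\nabla f_t\|\leq G$ and $\|\nabla g_t^n\|\leq G$.}

\noindent\textbf{(as3)} \emph{Some $\tx\in\cK$ and $\eta>0$ satisfy $\bg_t(\tx)\leq-\eta\mathbf{1}$ for all $t$.}

\noindent\textbf{(as4)} \emph{One has $r\mathbb{B}\subseteq\cX\subseteq R\mathbb{B}$ for some $0<r\leq R$.}

Let $H$ bound the norms of the Jacobians of all $\bg_t$ on $\cX$, so that each $\bg_t$ is $H$-Lipschitz there. By (as2), we may take $H\leq\sqrt{N}G$. Constants hidden in asymptotic notation do not depend on $T$ or $V$.

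\begin{theorem}[one-point feedback]\label{thm1}
Assume (as1)--(as4) and $\delta/r\leq\gamma<1$. Run Algorithm~\ref{algo} with $M=1$, and put $L:=dF/\delta$. Then all actions lie in $\cX$, and
\begin{align}\label{eq.reg}
\Reg\leq{}&\frac{RV}{\alpha}+\frac{(R+\|\hx_1\|)^2}{2\alpha}+\frac{\alpha L^2T}{2}+2G\delta T\nonumber\\
&+\gamma RT\big(G+H\,\E[\Lambda]\big)+2\mu H^2R^2T .
\end{align}
On every sample path and for every $\beta>0$,
\begin{equation}\label{eq.fit}
\Fit\leq\frac{\Lambda}{\mu}+\sqrt{N}T\Big(\frac{G^2}{2\beta}+\delta G+\beta\alpha^2(L^2+H^2\Lambda^2)\Big).
\end{equation}
If $\alpha=\mu=\Theta(T^{-3/4})$, $\delta=\Theta(T^{-1/4})$, and $\gamma=\delta/r$, then
\begin{equation}\label{eq.rate1}
\boxed{\Reg=\cO\big((1+V)T^{\frac34}\big),\quad\E[\Fit]=\cO\big(T^{\frac34}\big).}
\end{equation}
Moreover, $\Lambda=\cO(1)$ and $\Fit=\cO(T^{3/4})$ outside an event of probability at most $(T+1)^2e^{-\Omega(T^{1/4})}$.
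\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app.thm1}.
\end{IEEEproof}

With a second query, the size of $\bh_t$ no longer grows as $\delta$ shrinks. The rates improve, and no exceptional event remains.

\begin{theorem}[multipoint feedback]\label{thm2}
Under the same assumptions, let $M\geq2$ and $L:=dG$. Then all actions lie in $\cX$, and \eqref{eq.reg} and \eqref{eq.fit} hold. If $\alpha=\mu=\Theta(T^{-1/2})$, $\delta=\cO(T^{-1/2})$, and $\gamma=\delta/r$, then
\begin{equation}\label{eq.rate2}
\boxed{\Reg=\cO\big((1+V)T^{\frac12}\big),\quad\Fit=\cO\big(T^{\frac12}\big)}
\end{equation}
where the fit bound holds on every sample path.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app.thm2}.
\end{IEEEproof}

The choice $\delta=\cO(T^{-1})$ of \cite{chen2017} is included. Neither theorem uses knowledge of $V$. When its growth rate is known, the same two proofs give the following.

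\begin{corollary}\label{cor}
Let $V=\cO(T^\rho)$ for a fixed $\rho\in[0,1)$, and let $\gamma=\delta/r$. For $M=1$, the choices $\alpha=\mu=\Theta(T^{3(\rho-1)/4})$ and $\delta=\Theta(T^{(\rho-1)/4})$ make $\Reg$ and $\E[\Fit]$ both $\cO(T^{(3+\rho)/4})$. For $M\geq2$, the choices $\alpha=\mu=\Theta(T^{(\rho-1)/2})$ and $\delta=\cO(\alpha)$ make $\Reg$ and $\Fit$ both $\cO(T^{(1+\rho)/2})$.
\end{corollary}

\begin{remark}[Relation to the printed statement]\label{rem.compare}
In our notation, \cite[Theorem 1]{chen2017} bounds the regret by
\begin{align}\label{eq.printed}
&\frac{RV}{\alpha}+\frac{R^2}{2\alpha}+\frac{d^2G^2R^2\alpha T}{\delta^2}+2G\delta T\nonumber\\
&\qquad+\gamma GRT(1+\Lambda)+2\mu G^2R^2T
\end{align}
and the fit by \eqref{eq.fit} with $G$ in place of $H$. We read its stepsize orders as $\Theta(\cdot)$. We read its rate $\cO(VT^{3/4})$ as $\cO((1+V)T^{3/4})$, as \cite[Remark 2]{chen2017} does. Four differences remain.
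\begin{enumerate}
\item The printed statement treats $\Lambda$ and $\Fit$ as if they were deterministic. The proof of \cite[Lemma 6]{chen2017} applies inequalities in expectation at a random time, and its conclusion fails on some paths.
\item The third term of \eqref{eq.printed} has $GR$ in place of $F$.
\item The second term of \eqref{eq.printed} ignores the starting point.
\item The bound $G$ on each row of the Jacobian is used for the whole matrix.
\end{enumerate}
Examples~\ref{ex.sure}--\ref{ex.N} show that each of these makes the literal statement false. When $\hx_1=\mathbf{0}$, $H\leq G$, and $F\leq GR$, our inequalities imply the printed ones term by term, with $\E[\Lambda]$ in \eqref{eq.printed}. For two-point feedback, only the last two differences arise.
\end{remark}

\section{Analytical Tests}\label{sec.tests}
The following instances test the printed statement; the proofs do not depend on them. Throughout, $T$ is large, $M=d=1$, $\cX=[-1,1]$, $r=R=G=1$, $V=0$, and $\gamma=\delta=T^{-1/4}$. Except in Example~\ref{ex.start}, $\alpha=\mu=T^{-3/4}$. In each instance, (as3) holds with $\eta=1/2$.

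\begin{example}[Effect of unlucky directions]\label{ex.sure}
Let $f_t\equiv1$, $g_t(x)=x$, and $\hat x_1=1-\delta$. With probability $2^{-T}$, all $u_t$ equal $-1$, so that $h_t=-1/\delta$. Since $\lambda_t\leq\mu T=1/\delta$, the iterate never leaves $1-\delta$. On this event, $\Fit=(1-2\delta)T$ and $\Lambda=(1-\delta)T^{1/4}$. Hence no sublinear fit bound holds on all paths.
\end{example}

\begin{example}[Effect of the loss level]\label{ex.F}
Let $f_t(x)=x+1+2\delta/\alpha$, $g_t\equiv-1$, and $\hat x_1=0$. Then $\lambda_t=0$ and $\alpha h_tu_t\geq2$, so $\hat x_{t+1}=-(1-\delta)u_t$. Every action has mean zero, while $x_t^*=-1$. Thus $\Reg=T$, although \eqref{eq.printed} is $\cO(T^{3/4})$.
\end{example}

\begin{example}[Effect of the starting point]\label{ex.start}
Let $f_t(x)=x$, $g_t\equiv-1$, $\hat x_1=1-\delta$, and $\alpha=\mu=1/T$. Here $h_t$ has conditional mean $1$, and $|h_t|\leq1/\delta$. So $e_t:=\hat x_1-\hat x_t\in[0,2]$ satisfies
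\[
\E[e_{t+1}^2]\leq\E[(e_t+\alpha h_t)^2]\leq\E[e_t^2]+4\alpha+\alpha^2/\delta^2 .
\]
This gives $\E[e_t]\leq2\sqrt{t/T}+T^{-1/4}$. Therefore $\Reg=\sum_t(2-\delta-\E[e_t])\geq(2/3-o(1))T$, although \eqref{eq.printed} equals $(1/2+o(1))T$.
\end{example}

\begin{example}[Effect of the number of constraints]\label{ex.N}
Let $f_t(x)=x^2/2$, $F=1$, and $\hat x_1=1-\delta$. Take $n=\lceil12/\alpha^2\rceil$ copies of each of $x-\frac12$, $-x-\frac12$, and $(-1)^tx-\frac12$, so that $N=3n$ and $x_t^*=0$. Update \eqref{eq.dual} reads $\bl_{t+1}=[\bl_t+\mu\bg_t(\hat x_{t+1})]^+$.

We claim that for $t\geq2$, one has $(-1)^t\hat x_t\geq3/4$, the $n$ time-invariant constraints violated at $\hat x_t$ have multipliers in $[\mu/4,\mu/2]$, and all other multipliers vanish. This holds at $t=2$ because $|\alpha h_t|\leq T^{-1/2}$. If it holds at $t$, the multipliers contribute a step of length at least $\alpha n\mu/4\geq3$. This sends $\hat x_{t+1}$ to the opposite end of $\cK$, and the dual update then gives the claim at $t+1$.

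Hence $\Lambda\leq2$ and $\Reg=\Omega(T)$, and the third group of constraints gives $\Fit=\Omega(\sqrt{N}T)$. The printed bounds, with $\beta=T^{1/4}$, are $\cO(T^{3/4})$ and $\cO(\sqrt{N}T^{3/4})$. All hidden constants in this example are absolute.
\end{example}

Examples~\ref{ex.start} and~\ref{ex.N} also apply with $M=2$, where $|h_t|\leq1$.

\section{Conclusions and Open Directions}
The regret and fit of BanSaP were derived from a single per-slot inequality. Evaluated at the shrunken minimizers, it bounds the regret. Evaluated at the Slater point, it bounds the multipliers, and with them the fit. The argument uses the same Slater point in every slot. It would be useful to know how far it extends when that point moves, or when the constraints are also observed only through their values.

\appendix
The appendix contains the whole proof. Besides standard calculus and convexity, it uses only Hoeffding's lemma \cite{hoeffding1963}: if a random variable satisfies $|\xi|\leq a$, then
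\begin{equation}\label{eq.hoeffding}
\E[e^{s\xi}]\leq\exp\big(s\,\E[\xi]+s^2a^2/2\big)\quad\text{for all real }s.
\end{equation}
We write $\E_t$ for expectation given the directions drawn before slot $t$, which determine $\hx_t$ and $\bl_t$.

\subsection{Supporting lemmas}
The first lemma collects known facts about the estimators \cite{flaxman2005,agarwal2010}. Recall that $L=dF/\delta$ if $M=1$, and $L=dG$ otherwise.

\begin{lemma}\label{lem.est}
All actions lie in $\cX$, and $\|\bh_t\|\leq L$. The mean $\bq_t:=\E_t[\bh_t]$ satisfies $\|\bq_t\|\leq G$ and
\begin{equation}\label{eq.subgrad}
f_t(\bx_{m,t})-f_t(\bx_t^*)\leq\bq_t^\top(\hx_t-\bx_t^*)+2G\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By convexity, $\cK+\delta\mathbb{B}\subseteq(1-\gamma)\cX+\gamma\cX=\cX$. The bound on $\bh_t$ then follows from (as2). By symmetry of the directions, \eqref{eq.h1}, \eqref{eq.h2}, and \eqref{eq.hM} have the same mean. Let $\bz:=\hx_t+\delta\bv$, with $\bv$ uniform on $\mathbb{B}$. The divergence theorem and $\mathrm{area}(\mathbb{S})=d\,\mathrm{vol}(\mathbb{B})$ give $\bq_t=\E_{\bv}[\nabla f_t(\bz)]$, so $\|\bq_t\|\leq G$. Convexity gives
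\[
f_t(\bz)-f_t(\bx_t^*)\leq\nabla f_t(\bz)^\top(\hx_t-\bx_t^*)+G\delta .
\]
Average over $\bv$, and use $\E_{\bv}[f_t(\bz)]\geq f_t(\hx_t)\geq f_t(\bx_{m,t})-G\delta$.
\end{IEEEproof}

Next, define the potential and the per-slot error
\[
\Phi_t(\by):=\frac{\|\hx_t-\by\|^2}{2\alpha}+\frac{\|\bl_t\|^2}{2\mu},\qquad b:=\frac{\alpha L^2}{2}+2\mu H^2R^2 .
\]
The following variant of \cite[Lemma 4]{neely2017} has $\bl_{t+1}$, rather than $\bl_t$, on its right side. This is why no bound on $\|\bg_t\|$ is needed.

\begin{lemma}\label{lem.step}
On every sample path and for every $\by\in\cK$,
\begin{equation}\label{eq.step}
\Phi_{t+1}(\by)-\Phi_t(\by)\leq\bh_t^\top(\by-\hx_t)+\bl_{t+1}^\top\bg_t(\by)+b .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The projection \eqref{eq.primal} satisfies
\[
(\hx_t-\hx_{t+1})^\top(\by-\hx_{t+1})\leq\alpha(\bh_t+\bA_t^\top\bl_t)^\top(\by-\hx_{t+1}).
\]
Expanding $\|\hx_t-\by\|^2$ around $\hx_{t+1}$, and then applying Young's inequality to $\bh_t^\top(\hx_t-\hx_{t+1})$, we get
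\begin{align}\label{eq.p}
&\frac{\|\hx_{t+1}-\by\|^2-\|\hx_t-\by\|^2}{2\alpha}\nonumber\\
&\quad\leq(\bh_t+\bA_t^\top\bl_t)^\top(\by-\hx_{t+1})-\frac{\|\hx_{t+1}-\hx_t\|^2}{2\alpha}\nonumber\\
&\quad\leq\bh_t^\top(\by-\hx_t)-\bl_t^\top\bA_t(\hx_{t+1}-\by)+\frac{\alpha L^2}{2}.
\end{align}
Put $\ba:=\bl_t+\mu\bA_t(\hx_{t+1}-\by)$. By convexity of $\bg_t$, the vector inside the brackets in \eqref{eq.dual} is at most $\ba+\mu\bg_t(\by)$. Hence
\begin{align*}
\|\bl_{t+1}\|^2&\leq\bl_{t+1}^\top\big(\ba+\mu\bg_t(\by)\big)\\
&\leq\tfrac12\|\bl_{t+1}\|^2+\tfrac12\|\ba\|^2+\mu\bl_{t+1}^\top\bg_t(\by).
\end{align*}
Expanding $\|\ba\|^2$ and using $\|\bA_t(\hx_{t+1}-\by)\|\leq2HR$ yields
\begin{align}\label{eq.d}
\frac{\|\bl_{t+1}\|^2-\|\bl_t\|^2}{2\mu}\leq{}&\bl_t^\top\bA_t(\hx_{t+1}-\by)\nonumber\\
&+\bl_{t+1}^\top\bg_t(\by)+2\mu H^2R^2 .
\end{align}
The sum of \eqref{eq.p} and \eqref{eq.d} is \eqref{eq.step}.
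\end{IEEEproof}

The last lemma replaces the window argument.

\begin{lemma}\label{lem.dual}
Let $\alpha=\mu$. Put $C(c):=4R^2+(b+c)^2/\eta^2$ and $\theta:=G/(4\alpha RL^2)$. Then
\begin{enumerate}
\item[(i)] $\Lambda^2\leq C(2RL)$ on every sample path;
\item[(ii)] $\E\big[e^{\theta\Lambda^2}\big]\leq(T+1)^2e^{\theta C(3GR)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $W_t:=\|\hx_t-\tx\|^2+\|\bl_t\|^2$ and $\xi_t:=\bh_t^\top(\tx-\hx_t)$. Then $W_1\leq4R^2$, and Lemma~\ref{lem.est} gives $|\xi_t|\leq2RL$ and $\E_t[\xi_t]\leq2GR$. Take $\by=\tx$ in \eqref{eq.step}. By (as3) and $\mathbf{1}^\top\bl_{t+1}\geq\|\bl_{t+1}\|$,
\[
W_{t+1}\leq W_t+2\alpha\big(\xi_t+b-\eta\|\bl_{t+1}\|\big).
\]
Fix $c\geq0$. If $\eta\|\bl_{t+1}\|\leq b+c$, then $W_{t+1}\leq C(c)$ by the definition of $W_{t+1}$. Otherwise, $W_{t+1}\leq W_t+2\alpha(\xi_t-c)$. In both cases,
\begin{equation}\label{eq.key}
\boxed{W_{t+1}\leq\max\big\{C(c),\ W_t+2\alpha(\xi_t-c)\big\}.}
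\end{equation}
For $c=2RL$ we have $\xi_t\leq c$, and (i) follows by induction.

For (ii), take $c=3GR$ and $s:=2\alpha\theta=G/(2RL^2)$. By \eqref{eq.hoeffding},
\[
\E_t\big[e^{s(\xi_t-c)}\big]\leq\exp\big(-sGR+2s^2R^2L^2\big)=1 .
\]
Exponentiate \eqref{eq.key} and bound the maximum by the sum, to get
\[
\E[e^{\theta W_{t+1}}]\leq e^{\theta C(c)}+\E[e^{\theta W_t}].
\]
Thus $\E[e^{\theta W_t}]\leq te^{\theta C(c)}$. Since $e^{\theta\Lambda^2}\leq\sum_{t\leq T+1}e^{\theta W_t}$, claim (ii) follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm1}}\label{app.thm1}
Lemma~\ref{lem.est} shows that the actions lie in $\cX$. The next two steps are valid for every $M$.

\textbf{Dynamic regret:}
Let $\by_t:=(1-\gamma)\bx_t^*\in\cK$, so that $\|\by_t-\bx_t^*\|\leq\gamma R$. By Lemma~\ref{lem.est},
\begin{equation}\label{eq.lin}
\Reg\leq\E\sum_{t=1}^T\bh_t^\top(\hx_t-\by_t)+(2G\delta+\gamma GR)T .
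\end{equation}
Since $\bg_t(\bx_t^*)\leq\mathbf{0}$ and $\bg_t$ is $H$-Lipschitz, $\bl_{t+1}^\top\bg_t(\by_t)\leq\gamma HR\Lambda$. Sum \eqref{eq.step} with $\by=\by_t$. The dual terms telescope and $\bl_1=\mathbf{0}$, so
\begin{equation}\label{eq.sum}
\sum_{t=1}^T\bh_t^\top(\hx_t-\by_t)\leq\frac{S}{2\alpha}+(\gamma HR\Lambda+b)T
\end{equation}
where $S:=\sum_{t=1}^T(\|\hx_t-\by_t\|^2-\|\hx_{t+1}-\by_t\|^2)$. Summation by parts, as in \cite{zinkevich2003}, gives
\begin{align*}
S={}&\big(\|\hx_1\|^2-2\by_1^\top\hx_1\big)+\big(2\by_T^\top\hx_{T+1}-\|\hx_{T+1}\|^2\big)\\
&+2\sum_{t=2}^T(\by_{t-1}-\by_t)^\top\hx_t\\
\leq{}&\big(\|\hx_1\|^2+2R\|\hx_1\|\big)+R^2+2RV .
\end{align*}
With \eqref{eq.lin} and \eqref{eq.sum}, this proves \eqref{eq.reg}.

\textbf{Dynamic fit:}
Projections are nonexpansive, so $\|\hx_{t+1}-\hx_t\|\leq\alpha(L+H\Lambda)$. Dropping the positive part in \eqref{eq.dual} and using (as2), we obtain
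\[
\bg_t(\bx_{m,t})\leq\frac{\bl_{t+1}-\bl_t}{\mu}+G(\delta+\alpha L+\alpha H\Lambda)\mathbf{1}.
\]
Average over $m$, sum over $t$, and take the norm of the positive part:
\begin{equation}\label{eq.fit0}
\Fit\leq\frac{\Lambda}{\mu}+\sqrt{N}GT(\delta+\alpha L+\alpha H\Lambda).
\end{equation}
Applying $Gw\leq G^2/(4\beta)+\beta w^2$ to $w=\alpha L$ and $w=\alpha H\Lambda$ gives \eqref{eq.fit}.

\textbf{Rates:}
Let $M=1$ and $\epsilon:=T^{(\rho-1)/4}$ with $\rho\in[0,1)$. Take $\alpha=\mu=\Theta(\epsilon^3)$, $\delta=\Theta(\epsilon)$, and $\gamma=\delta/r$. Then $\alpha L^2$, $\alpha L$, $b$, and $1/\theta$ are all $\cO(\epsilon)$, and $C:=C(3GR)=\cO(1)$. By Lemma~\ref{lem.dual}(ii) and the inequalities of Jensen and Markov,
\begin{align}
\E[\Lambda^2]&\leq C+\frac{2\ln(T+1)}{\theta}=\cO(1)\label{eq.mean}\\
\Pr(\Lambda^2>C+1)&\leq(T+1)^2e^{-\theta}.\label{eq.tail}
\end{align}
Inserting \eqref{eq.mean} into \eqref{eq.reg} and \eqref{eq.fit0} gives
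\[
\Reg=\cO\Big(\frac{1+V}{\epsilon^{3}}+\epsilon T\Big),\quad\E[\Fit]=\cO\Big(\frac{1}{\epsilon^{3}}+\epsilon T\Big).
\]
Outside the event in \eqref{eq.tail}, $\Fit$ itself obeys the second bound. The case $\rho=0$ completes the proof of Theorem~\ref{thm1}. General $\rho$ gives the first part of Corollary~\ref{cor}.

\subsection{Proof of Theorem \ref{thm2}}\label{app.thm2}
Feasibility, \eqref{eq.reg}, and \eqref{eq.fit} were proved above for every $M$. Take $\alpha=\mu=\Theta(T^{(\rho-1)/2})$, $\delta=\cO(\alpha)$, and $\gamma=\delta/r$. Since $L=dG$ is constant, Lemma~\ref{lem.dual}(i) gives $\Lambda=\cO(1)$ on every path. By \eqref{eq.reg} and \eqref{eq.fit0},
\[
\Reg=\cO\Big(\frac{1+V}{\alpha}+\alpha T\Big),\quad\Fit=\cO\Big(\frac1\alpha+\alpha T\Big).
\]
The case $\rho=0$ is \eqref{eq.rate2}, and general $\rho$ gives the second part of Corollary~\ref{cor}.

\end{document}
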